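\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ps}{P^{\star}}
\newcommand{\Ph}{\hat P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ucb}{\textsc{Back-UCB}}
\newcommand{\lcb}{\textsc{Back-LCB}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Sharp Thresholds for Online and Offline RL\\ in Approximately Low-rank MDPs}
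\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks \emph{how close to low rank the dynamics must be} for reinforcement learning to be sample efficient. We study Markov Decision Processes whose transition rows lie within total variation distance $\eta$ of an unknown rank-$d$ kernel. Here $\eta$ is a constant and the discrepancy is arbitrary. As in \textsc{Flambe} and \textsc{Rep-UCB}, the learner has a finite class $\Mcal$ containing the true model. For the online setting with horizon $H$, a fixed number $A$ of actions and any fixed $\eta<1$, we show that the minimax number of transitions needed to find an $\epsilon$-optimal policy is
\[
\widetilde\Theta\Big(d\ln|\Mcal|\,(H/\epsilon)^{1+p}\Big),\qquad p=\max\Big\{1,\ \frac{\ln A}{\ln(1/\eta)}\Big\}.
\]
Thus there is no error floor for any $\eta<1$. The optimal rate for exactly low-rank MDPs survives up to $\eta=1/A$, and no further. The upper bound is attained by \ucb, which uses a maximum likelihood oracle and a planning oracle and knows neither $d$ nor $\eta$. For the offline setting, with coverage measured by a relative condition number $C$ of the approximate features, a floor does appear. It is quadratic in $\eta$, of order $H\eta^2C$ up to logarithmic factors.
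\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) in large state spaces needs structure, and the low-rank Markov Decision Process (MDP) is the standard model of structure that must itself be learned. It postulates $P(s'|s,a)=\mu(s')^\top\phi(s,a)$ for unknown $d$-dimensional maps $\mu,\phi$. Given a model class and a Maximum Likelihood Estimation (MLE) oracle, \textsc{Flambe} \citep{flambe} learns such an MDP with polynomially many samples. \textsc{Rep-UCB} \citep{repucb} reduced the polynomial considerably and came with an offline counterpart. Recently, \citet{huangcheng} obtained the optimal online rate.

These guarantees rest on an exact factorization, which is a fragile property. Suppose that a low-rank system stalls with probability $0.01$ and repeats its current state. The new transition matrix has nearly full rank. It also stays at distance about $0.01$ from every kernel whose rank is small compared with the number of states (Lemma~\ref{lem:envelope}), so enlarging $d$ does not help. The usual remedy is to charge the discrepancy $\eta$ at each of the $H$ steps. This leaves an error of order at least $H\eta$, and gives nothing once $\eta\ge1/H$.

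A low-rank assumption does two jobs, however. It restricts the models that we fit, and it makes exploration tractable. The first job can be given to a richer model class at the price of $\ln|\Mcal|$. The second cannot, because a realizable class alone does not prevent sample complexity exponential in $H$. We therefore keep realizability and ask \emph{how accurate the factorization must be for the purpose of exploration}.

We find that the required accuracy depends on the number of actions alone. It does not depend on the target error, the horizon or the rank (Table~\ref{tab}). The analysis of \textsc{Rep-UCB} controls the model error at a state by going one step back to a low-rank transition. In our setting that transition is atypical with probability up to $\eta$, in which case we go back another step, and so on. Each additional step multiplies the number of action sequences by $A$ and is needed with probability at most $\eta$. The total cost is governed by $\sum_j(A\eta)^j$, and our lower bound shows that this cost is real.

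\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Methods & Distance to rank $d$ & Episodes\\
\hline\hline
\textsc{Rep-UCB} \citep{repucb} & $\eta=0$ & $d^4A^2H^4\ln|\Mcal|/\epsilon^2$\\ \hline
Uncertainty marking \citep{huangcheng} & $\eta=0$ & $dAH\ln|\Mcal|/\epsilon^2$\\ \hline
\ucb{} (Theorem~\ref{thm:online}) & $\eta\le1/A$ & $dAH\ln|\Mcal|/\epsilon^2$\\ \hline
\ucb{} (Theorem~\ref{thm:online}) & $1/A<\eta<1$ & $(A\eta)^J\,dAH\ln|\Mcal|/\epsilon^2$\\ \hline
\end{tabular}
\caption{Online sample complexity with an MLE oracle, for returns in $[0,1]$ and up to logarithmic factors. Here $J\approx\ln(H/\epsilon)/\ln(1/\eta)$. Theorem~\ref{thm:lower} matches the last two rows. For \textsc{Rep-UCB}, read $H$ as $1/(1-\gamma)$. The first two methods plan in polynomial time, whereas we assume a planning oracle.}
\label{tab}
\end{table}

The offline setting behaves differently. \citet{repucb} showed that, when the behavior policy tries every action, it suffices for the data to cover a comparator policy in the true feature space. Approximate features can report coverage that does not exist. We determine how much harm this does.

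\paragraph{Our contributions.}
\begin{enumerate}
\item In the online setting, we determine the minimax sample complexity of approximately low-rank MDPs for every $\eta<1$. The bounds match jointly in $d$, $A$, $H$, $\epsilon$ and $\ln|\Mcal|$, up to logarithmic factors and a rescaling of $\epsilon$ that depends only on $\eta$. A single algorithm attains them for all $(d,\eta)$.
\item In the offline setting, a pessimistic version of the algorithm competes with any policy of relative condition number $C$, up to an error $O(H\eta^2C)$. No algorithm with polynomially many samples improves this floor by more than logarithmic factors.
\end{enumerate}

\section{Related Work}

\paragraph{Online Setting} Algorithms for exactly low-rank MDPs include the model-based methods of \citet{flambe}, \citet{repucb} and \citet{cheng}, and the model-free method of \citet{vox}. The closest work is \citet{huangcheng}, who give matching bounds at $\eta=0$. Two devices that we use appear there: collecting a bonus only once per trajectory, and letting the learner wait for a favorable context in the lower bound. Their upper bound relies on a volume argument in the true $d$-dimensional feature space, which is unavailable when $\eta>0$.

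For misspecified linear models, known guarantees contain an error proportional to the misspecification \citep{jin,lattimore}, and some amplification of it is unavoidable \citep{du}. Those works do not assume a realizable model class, so our results do not contradict them. \citet{optac} show that regular continuous-state kernels admit approximate factorizations. We impose no regularity, and our approximation error need not shrink as the rank grows.

Coverability \citep{xie} and its variants \citep{codex} give general conditions for exploration, and our potential argument is modeled on that of \citet{xie}. For $\eta>1/A$, the coverability coefficient can be exponential in $H$, as a deep version of the tree in Appendix~\ref{app:lower} shows. Our bonus draws on pseudo-counts from density models \citep{bellemare} and on the counterfactual action counts of \citet{xuzeevi}. Labeling transitions by the component that generated them is the splitting technique of Markov chain theory \citep{nummelin}. Tree constructions yield exponents like $\ln A/\ln(1/\eta)$ for discounted planning, with the discount in the role of $\eta$ \citep{kearns}.

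\paragraph{Offline Setting} Pessimism under partial coverage is analyzed for known features by \citet{pevi}, and for unknown features by \citet{cppo} and \citet{repucb}. The low-rank guarantees in the latter two works assume an exact factorization. A one-step argument gives an additional error of order $H\eta\sqrt C$ (the case $k=1$ of Theorem~\ref{thm:offline}). We show that this is not the right order.

\section{Preliminaries}

We consider an episodic MDP with a countable state space $\Scal$, an action space $\Acal$ of size $A\ge2$, horizon $H$, a known initial distribution $d_0$, and an unknown time-homogeneous kernel $\Ps$. No bound depends on $|\Scal|$. Write $\Xcal=\Scal\times\Acal$, $x_h=(s_h,a_h)$, $\tau_h=(x_1,\dots,x_h)$ and $\tau=(\tau_H,s_{H+1})$. We add a dummy pair $x_0=\bot$, with $P(\cdot|\bot)=d_0$ in every model. The return $R(\tau)\in[0,1]$ is known. This covers normalized additive rewards and, after truncation, discounted rewards.

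Policies may depend on the history. We write $\PP^\pi_P$ and $\E^\pi_P$ for the trajectory law and expectation, $V^\pi=\E^\pi_{\Ps}R$, and $V^\star=V^{\pi^\star}=\max_\pi V^\pi$. Total variation is $\TV(P_1,P_2)=\frac12\|P_1-P_2\|_1$. The symbols $c,c_1,c_2$ denote positive universal constants, and $0^0=1$.

\begin{definition}[Approximately low-rank MDP]
Let $\eta\in[0,1)$. The kernel $\Ps$ is \emph{$(d,\eta)$-low-rank} if there is a transition kernel $L(s|x)=\mu(s)^\top\phi(x)$, with $\mu(s),\phi(x)\in\mathbb R^d$, such that $\TV(\Ps(\cdot|x),L(\cdot|x))\le\eta$ for all $x\in\Xcal$.
\end{definition}

For example, $(1-\eta)L+\eta P'$ is $(d,\eta)$-low-rank for every kernel $P'$, including deterministic ones.

A \emph{window} is a sequence $w=(y_0,\dots,y_j)\in\Xcal^{j+1}$, where $y_u=(s^u,a^u)$ and $0\le j<H$. Its first state is $s(w)=s^0$. Set
\[
P(w)=\prod_{u=1}^jP(s^u|y_{u-1}),\qquad \pi(w|\tau_t)=\prod_{u=0}^j\pi(a^u|\tau_t,y_0,\dots,y_{u-1},s^u),
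\]
with $\pi(w|\tau_t)=0$ if $t+j+1$ exceeds the length of the episode. Then
\begin{equation}\label{eq:window}
\PP^\pi_P(x_{t+1:t+j+1}=w\mid\tau_t)=P(s(w)|x_t)\,\pi(w|\tau_t)\,P(w).
\end{equation}

\paragraph{Episodic online learning} In episode $n$ the learner chooses a policy $\pi_n$ and observes a trajectory $\tau^n\sim\PP^{\pi_n}_{\Ps}$. Its goal is to output $\hat\pi$ with $V^\star-V^{\hat\pi}\le\epsilon$.

\paragraph{Offline learning} The learner receives $n$ independent episodes of a behavior policy $\pi_b$ that always gives every action probability at least $1/\omega$. It knows $\omega$, but need not know $\pi_b$. The logged episodes have length $2H$. Coverage will be measured on their first halves, so that the data continue past every point at which it is measured.

\paragraph{Function approximation setup and computational oracles}
\begin{assumption}\label{ass}
The learner has a finite class $\Mcal$ of transition kernels with $\Ps\in\Mcal$.
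\end{assumption}
Assumption~\ref{ass} is in force throughout. The other members of $\Mcal$ are unrestricted, and no class is supplied for $\phi$ or $\mu$. The \emph{MLE oracle} returns a member of $\Mcal$ that maximizes the likelihood of all transitions observed so far. The \emph{planning oracle} returns $\argmax_\pi\E^\pi_P[g(\tau)]$ for one given model $P$ and one given bounded function $g$. This asks for more than the planning step of \textsc{Rep-UCB}, which takes place in a linear MDP, and we make no claim about its running time. Our lower bounds allow unlimited computation. For $\epsilon,\delta\in(0,1)$, we fix
\begin{equation}\label{eq:params}
\beta=2\ln(3H^2|\Mcal|/\delta),\qquad \zeta=\epsilon/136,\qquad \lambda=H\beta/\zeta.
\end{equation}

\section{Learning in Online Setting}

\subsection{Algorithm}

Given past episodes $\tau^i$ and a kernel $P$, define the pseudo-count of a window by
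\begin{equation}\label{eq:count}
N^P(w)=\sum_i\sum_{t=0}^{H}P(s(w)|x^i_t)\,q_{i,t}(w).
\end{equation}
In the online setting, $q_{i,t}(w)=\pi_i(w|\tau^i_t)$. Each past step thus contributes the probability that it would have led to the first state of $w$, times the probability that the policy then in use would have chosen the actions of $w$. For $0\le j<h\le H$, put
\begin{equation}\label{eq:bonus}
\varrho^P_{h,j}=\lambda(j+1)^3\,\frac{P(s_{h-j}|x_{h-j-1})}{N^P(x_{h-j:h})},\qquad
b^P_h=\min\Big\{1,\min_{0\le j<h}\varrho^P_{h,j}\Big\},\qquad
U(\tau)=1-\prod_{h=1}^H\big(1-b^{\Ph}_h\big).
\end{equation}
Here $\Ph$ is the MLE, and a ratio with denominator zero is $+\infty$. The bonus at step $h$ is small if \emph{some} suffix of the history is familiar. The minimum over $j$ lets the algorithm step back as far as necessary without identifying the low-rank component.

\begin{algorithm}[h]
\caption{UCB with a variable number of steps back (\ucb)}
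\begin{algorithmic}[1]
\STATE \textbf{Input:} Model class $\Mcal$, accuracy $\epsilon$, confidence $\delta$. Set $\lambda$ by \eqref{eq:params}.
\FOR{episode $n=1,2,\dots$}
\STATE Compute the MLE $\Ph_n$ from $\tau^1,\dots,\tau^{n-1}$.
\STATE Define $U_n$ by \eqref{eq:count} and \eqref{eq:bonus}, using these episodes and $\Ph_n$.
\STATE Plan $\pi_n=\argmax_\pi\E^\pi_{\Ph_n}[R+2U_n]$, execute it, and record $\tau^n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Both of our online bounds are expressed through
\[
\kappa(\epsilon)=\max\{(A\eta)^j:\ j\in\mathbb Z_{\ge0},\ H\eta^j\ge\epsilon\},\qquad
K^\star(\epsilon,M)=\frac{dAH\ln M}{\epsilon^2}\,\kappa(\epsilon).
\]

\begin{theorem}[PAC bound for \ucb]\label{thm:online}
Let $\Ps$ be $(d,\eta)$-low-rank. Let $J\ge0$ be the least integer with $H\eta^{J+1}\le\epsilon/84$, and let $\Gamma=\sum_{j=0}^J(j+1)^3(A\eta)^j$. With probability at least $1-\delta$, for all $K\ge1$,
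\[
\sum_{n=1}^K(V^\star-V^{\pi_n})\le\frac{K\epsilon}2+c\,\frac{dAH\,\Gamma\beta\ln(1+K)}{\epsilon}.
\]
Moreover $\Gamma\le(J+1)^4\kappa(\epsilon/84)$, and $\Gamma\le52$ if $\eta\le1/(2A)$. In particular, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\epsilon$-optimal after $K=\widetilde O(K^\star(\epsilon/84,|\Mcal|/\delta))$ episodes.
\end{theorem}

The notation $\widetilde O$ hides logarithmic factors, including powers of $J\le\ln(84H/\epsilon)/\ln(1/\eta)$. Since the algorithm uses neither $d$ nor $\eta$, the theorem holds for whichever approximation of $\Ps$ gives the best bound.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge3$, $A\ge2$, $\eta\in[0,1)$ and $\bar\epsilon:=1024\epsilon/(1-\eta)\le1$. Let $j$ attain the maximum in $\kappa(\bar\epsilon)$. Suppose that $H\ge2(j+1+\log_2d)$ and $M\ge(dA^{j+1}H/\epsilon)^{c_1}$. There is a class of at most $M$ kernels, all $(d,\eta)$-low-rank and with a common terminal reward, such that every learner using at most $K^\star(\bar\epsilon,M)/400$ episodes fails to be $\epsilon$-optimal with probability at least $1/2$ on some member of the class.
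\end{theorem}

If $A\eta\le1$, then $\kappa=1$. Otherwise $A\eta=\eta^{-(p-1)}$ with $p=\ln A/\ln(1/\eta)$, and so
\[
(H/\epsilon)^{p-1}/(A\eta)\le\kappa(\epsilon)\le(H/\epsilon)^{p-1}.
\]
Multiplying $K^\star$ by $H$ gives the number of transitions stated in the abstract. For fixed $A$ and $\eta$, the side conditions of Theorem~\ref{thm:lower} ask that $\epsilon$ be below a constant, that $H$ be at least logarithmic, and that $M$ be at least polynomial in the other parameters. With two actions, for instance, half of every transition row can be arbitrary at only logarithmic cost. At $\eta=1/\sqrt2$ the rate is $\epsilon^{-3}$.

\paragraph{Highlight of the analysis} \emph{First}, as in \citet{repucb}, we seek optimism only at the initial distribution. Define
\[
\Delta(\pi)=\TV(\PP^\pi_{\Ph},\PP^\pi_{\Ps}),\qquad B(\pi)=\sum_{h=1}^H\E^\pi_{\Ps}\,b^{\Ps}_h .
\]
The quantity $B$ uses the bonus that the true model would assign, and it appears only in the analysis.

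\begin{lemma}[Validity and size of the bonus]\label{lem:main}
With probability at least $1-2\delta/3$, at every call to the MLE oracle and for every policy $\pi$,
\[
\text{(a)}\quad\Delta(\pi)\le2\E^\pi_{\Ph}U+4\zeta,\qquad\qquad
\text{(b)}\quad\Delta(\pi)+2\E^\pi_{\Ph}U\le21B(\pi)+30\zeta .
\]
\end{lemma}

This lemma requires no structure at all. Part (a) gives optimism. Part (b) removes the changing estimate $\Ph_n$ from the rest of the argument.

\emph{Second}, we bound the sum of $B(\pi_n)$ over episodes. All rows of $L$ lie below one measure of mass at most $d$, so each row of $\Ps$ exceeds that measure by mass at most $\eta$. We step back to the most recent transition drawn from the dominated part. The windows of length $j+1$ that begin with such a transition, and contain no other, lie below a measure of mass $O(dA(A\eta)^j)$ that does not depend on the policy. A logarithmic potential for each window finishes the proof (Lemma~\ref{lem:potential}).

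\emph{Third}, the lower bound hides an $A$-ary tree in the discrepancy between $\Ps$ and $L$. Each level is survived with probability $\eta$. One leaf occasionally offers a favorable bet, and the learner must pay $\ln M$ at a typical leaf before it can tell whether that leaf is the special one.

\section{Learning in Offline Setting}

Our offline algorithm subtracts the same bonus. It replaces the unknown action probabilities of $\pi_b$ by their lower bound.

\begin{algorithm}[h]
\caption{LCB with a variable number of steps back (\lcb)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Model class $\Mcal$, logged episodes, $\omega,\epsilon,\delta$. Set $\lambda$ by \eqref{eq:params}.
\STATE Compute the MLE $\Ph$ from all logged transitions.
\STATE Define $U$ by \eqref{eq:count} and \eqref{eq:bonus}, with $q_{i,t}(w)=\omega^{-(j+1)}$ for $w\in\Xcal^{j+1}$.
\STATE Return $\hat\pi=\argmax_\pi\E^\pi_{\Ph}[R-2U]$.
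\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $\rho$ be the empirical distribution of the logged pairs $x^i_t$ with $1\le t\le H$, and let $\phi$ be the feature map of $L$. Define
\[
\Lambda(x)=\min\{\E_\rho u^2:\ u:\Xcal\to\mathbb R,\ \E_\rho[u\phi]=\phi(x)\},\qquad
C_\pi=\frac1H\sum_{h=1}^H\E^\pi_{\Ps}\Lambda(x_h),
\]
where $\min\emptyset=\infty$. If $\Sigma=\E_\rho[\phi\phi^\top]$ is invertible, then $\Lambda(x)=\phi(x)^\top\Sigma^{-1}\phi(x)$. So $C_\pi$ is the trace form of the relative condition number of \citet{repucb}, evaluated on the logged data. It is at most $d$ times the largest-eigenvalue form.

\begin{theorem}[PAC bound for \lcb]\label{thm:offline}
Let $\Ps$ be $(d,\eta)$-low-rank. With probability at least $1-\delta$, for every policy $\pi$ with $C_\pi<\infty$ and every integer $k\ge1$,
\[
V^\pi-V^{\hat\pi}\le\frac\epsilon4+c\,\frac{k^4\omega^kC_\pi H\beta}{n\epsilon}+21H\,(16\eta^2C_\pi)^{1-2^{-k}}.
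\]
\end{theorem}

As $k=1,2,3,\dots$, the last term scales as $\eta,\eta^{3/2},\eta^{7/4},\dots$. Suppose that $z=16\eta^2C_\pi\in(0,e^{-2})$ and take $k=\lceil\log_2\ln(1/z)\rceil$. Then the error is $\epsilon+O(H\eta^2C_\pi)$, and for fixed $\omega$ this takes $\widetilde O(C_\pi H\beta/\epsilon^2)$ episodes. We do not claim that the factor $\omega^k$ is optimal. The floor, however, cannot be removed.

\begin{theorem}[The quadratic floor is necessary]\label{thm:offlower}
Let $A=\omega=2$, $\eta\in(0,1)$ and $\ell=\lceil\log_2(nH)\rceil+7$. Suppose that $H\ge\ell$, $n\ge c_1\ell$ and $100\ell\le C\le\eta^{-2}$. There are two $(2\ell+1,\eta)$-low-rank MDPs with the following property. For every offline algorithm, in one of the two MDPs, with probability at least $1/4$,
\[
C_{\pi^\star}\le C\qquad\text{and}\qquad V^\star-V^{\hat\pi}\ge c_2\min\{1,\ H\eta^2C/\ell^2\}.
\]
\end{theorem}

\paragraph{Highlight of the analysis} Online, the probability $m_j$ of having to go back $j$ additional steps decays like $\eta^j$. Offline, a row of $\Ps$ must be extrapolated from the logged rows, which amplifies $\eta$ by $\sqrt{\Lambda(x)}$. The recursion becomes $m_{j+1}\le4\eta\sqrt{C_\pi m_j}$. It has the nonzero fixed point $16\eta^2C_\pi$, and this is the source of the floor.

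\section{Conclusion}

We studied online and offline RL when the dynamics are only within constant distance of low rank. Given a realizable model class, any distance below one permits online learning to arbitrary accuracy at a polynomial rate. Distance $1/A$ is the exact limit up to which the low-rank rate persists. Offline, coverage of approximate features leaves a floor that is quadratic in the distance. These results are statistical. The cost of planning in such models remains open, as does the model-free version of the question.

\appendix

\section{Proof of the guarantee for \ucb}\label{app:online}

\paragraph{Notation} Up to the end of the proof of Lemma~\ref{lem:main}, we use only that $0\le q_{i,t}(w)\le\pi_i(w|\tau^i_t)$, where $\pi_i$ generated episode $i$. This also holds offline, because $t+j+1\le2H$ there. So Lemma~\ref{lem:main} covers both algorithms. At a given call to the MLE oracle, let
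\[
f(x)=\TV(\Ph(\cdot|x),\Ps(\cdot|x)),\qquad
e(s|x)=\Big(\sqrt{\Ph(s|x)}-\sqrt{\Ps(s|x)}\Big)^2,\qquad
\Xi(w)=\sum_{i}\sum_{t=0}^He(s(w)|x^i_t)\,q_{i,t}(w).
\]
For a window, $f(w)$ denotes $f$ at its last pair. Cauchy--Schwarz gives $f(x)^2\le\sum_se(s|x)$. The inequality $(a+b)^2\le2a^2+2b^2$ gives
\begin{equation}\label{eq:compare}
N^{\Ph}\le2N^{\Ps}+2\Xi,\qquad N^{\Ps}\le2N^{\Ph}+2\Xi .
\end{equation}

\begin{lemma}[Error on the pseudo-counts]\label{lem:event}
With probability at least $1-2\delta/3$, at every call to the MLE oracle, for all $0\le j<H$ and $P\in\{\Ph,\Ps\}$,
\[
\sum_{w\in\Xcal^{j+1}}\Ps(w)\,\Xi(w)\le\beta,\qquad
\sum_{w\in\Xcal^{j+1}}\Ps(w)N^P(w)f(w)^2\le8(j+1)\beta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mle}, with probability $1-\delta/3$ the sum of $\sum_se(s|x)$ over all observed pairs $x$ is at most $\beta$ at every call. Also $e(\cdot|\bot)=0$. For each $s$ we have $\sum_{w:s(w)=s}\Ps(w)q_{i,t}(w)\le1$. The first claim follows.

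For the second claim, fix a member of $\Mcal$ in place of $\Ph$, and fix $j$ and a residue class of $t$ modulo $j+1$. Consider the variables $f(x^i_{t+j+1})^2\in[0,1]$, with $t\le H$ in this class and $t+j+1$ inside the episode, in chronological order. Condition each on the history up to $x^i_t$. Each variable is determined by the history on which the next one is conditioned. Lemma~\ref{lem:mart} therefore bounds the sum of their conditional means by twice their sum plus $\beta$, at all times, except with probability $\delta/(3H^2|\Mcal|)$.

Take a union bound over the at most $H^2|\Mcal|$ choices, specialize to $\Ph$, and add up the $j+1$ classes. By \eqref{eq:window},
\[
\sum_w\Ps(w)N^{\Ps}(w)f(w)^2\le\sum_{i,t}\E^{\pi_i}_{\Ps}\big[f(x_{t+j+1})^2\mid\tau^i_t\big]\le2\beta+(j+1)\beta\le3(j+1)\beta.
\]
By \eqref{eq:compare} and $f\le1$, the corresponding sum for $N^{\Ph}$ is at most $6(j+1)\beta+2\beta$.
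\end{proof}

The next lemma takes the place of the one-step back inequalities of \citet{repucb}. For a substochastic kernel $\bar P$ and a function of $\tau_h$, let $\E^\pi_{\bar P}$ denote summation against the weights $\prod_{u=1}^h\bar P(s_u|x_{u-1})\pi(a_u|\tau_{u-1},s_u)$, over the histories of positive weight.

\begin{lemma}[Many-step back inequality]\label{lem:back}
Let $P\in\{\Ph,\Ps\}$ and $\bar P=\min\{P,\Ps\}$. For every $\pi$, every $0\le j<h\le H$ and every $g:\Xcal^{j+1}\to[0,\infty)$,
\begin{equation}\label{eq:back}
\E^\pi_{\bar P}\Big[\frac{g(x_{h-j:h})}{P(s_{h-j}|x_{h-j-1})}\Big]\le\sum_{w\in\Xcal^{j+1}}\Ps(w)g(w).
\end{equation}
Consequently, on the event of Lemma~\ref{lem:event},
\begin{equation}\label{eq:slack}
\sum_{h=1}^H\E^\pi_{\bar P}\big[(f(x_h)-b^P_h)_+\big]\le4\zeta .
\end{equation}
\end{lemma}
\begin{proof}
The prefixes $\tau_{h-j-1}$ have total weight at most one. Extending a prefix by $w$ multiplies its weight by at most $P(s(w)|x_{h-j-1})\Ps(w)$. This proves \eqref{eq:back}.

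Since $f\le1$ and $f\le\varrho+f^2/(4\varrho)$ for every $\varrho>0$, we have
\[
(f(x_h)-b^P_h)_+\le\sum_{j<h}\frac{f(x_h)^2}{4\varrho^P_{h,j}}.
\]
Apply \eqref{eq:back} with $g=N^Pf^2$, followed by Lemma~\ref{lem:event}. The left side of \eqref{eq:slack} is then at most
\[
H\sum_{j\ge0}\frac{8(j+1)\beta}{4\lambda(j+1)^3}\le\frac{4H\beta}\lambda=4\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Work on the event of Lemma~\ref{lem:event}, and write $\hat b_h=b^{\Ph}_h$.

(a) Couple the trajectories under $\Ph$ and $\Ps$, using the same actions and a maximal coupling of each transition for as long as they agree. While they agree they follow $\bar P=\min\{\Ph,\Ps\}$, and they separate after $x_h$ with conditional probability $f(x_h)$. Given the trajectories, mark each step $h$ of the $\Ph$-trajectory independently with probability $\hat b_h$. Some step is marked with probability $\E^\pi_{\Ph}U$. If the trajectories differ, then either some step is marked or they separate with no earlier mark. Hence
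\[
\Delta(\pi)\le\E^\pi_{\Ph}U+\sum_h\E^\pi_{\bar P}\Big[f(x_h)\prod_{u<h}(1-\hat b_u)\Big]
\le\E^\pi_{\Ph}U+4\zeta+\sum_h\E^\pi_{\Ph}\Big[\hat b_h\prod_{u<h}(1-\hat b_u)\Big],
\]
by \eqref{eq:slack} and $\bar P\le\Ph$. The last sum telescopes to $\E^\pi_{\Ph}U$.

(b) Let $F=\sum_h\E^\pi_{\Ps}f(x_h)$. The coupling gives $\Delta(\pi)\le F$, and \eqref{eq:slack} with $P=\Ps$ gives $F\le B(\pi)+4\zeta$.

Call a transition $x\to s$ \emph{inflated} if $\Ph(s|x)>2\Ps(s|x)$. Under $\Ps(\cdot|x)$ this has probability at most $\sum_s(\Ph(s|x)-\Ps(s|x))_+=f(x)$. A true trajectory thus contains an inflated transition with probability at most $F$. On a true trajectory with none, we claim that
\begin{equation}\label{eq:transfer}
\hat b_h\le8b^{\Ps}_h+\sum_{j<h}\frac{4\,\Xi(x_{h-j:h})}{\lambda(j+1)^3\Ps(s_{h-j}|x_{h-j-1})}.
\end{equation}
This is clear if $b_h^{\Ps}=1$. Otherwise $b^{\Ps}_h=\varrho^{\Ps}_{h,j}<1$ for some $j$. Put $w=x_{h-j:h}$. If $N^{\Ph}(w)\ge N^{\Ps}(w)/4$, then $\varrho^{\Ph}_{h,j}\le8\varrho^{\Ps}_{h,j}$. If not, \eqref{eq:compare} gives $4\Xi(w)\ge N^{\Ps}(w)$, so the $j$th summand is at least $1/\varrho^{\Ps}_{h,j}>1$. This proves \eqref{eq:transfer}.

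Now use $U\le\min\{1,\sum_h\hat b_h\}$, inequality \eqref{eq:back} with $P=\Ps$ and $g=\Xi$, and $4\sum_j(j+1)^{-3}\le5$. We obtain $\E^\pi_{\Ps}U\le F+8B(\pi)+5\zeta$. Therefore
\[
\E^\pi_{\Ph}U\le\E^\pi_{\Ps}U+\Delta(\pi)\le10B(\pi)+13\zeta.
\]
Together with $\Delta(\pi)\le B(\pi)+4\zeta$, this gives (b).
\end{proof}

We now use the structure of $\Ps$. Let $B_n$ and $N_n$ denote $B$ and $N^{\Ps}$ at the start of episode $n$.

\begin{lemma}[Sum of the bonuses]\label{lem:potential}
With probability at least $1-\delta/3$, for all $K\ge1$,
\[
\sum_{n=1}^KB_n(\pi_n)\le KH\eta^{J+1}+13\lambda dA\Gamma\ln(1+K).
\]
\end{lemma}
\begin{proof}
Let $\nu(s)=d_0(s)+\sup_{x\in\Xcal}L(s|x)$. Its total mass $|\nu|$ lies in $[1,2d]$ by Lemma~\ref{lem:envelope}. Split $\Ps=Q+D$, where $Q(s|x)=\min\{\Ps(s|x),\nu(s)\}$. Every row of $D$ has mass at most $\eta$, and $D(\cdot|\bot)=0$. Hence, for every $s$,
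\begin{equation}\label{eq:branch}
\sum_{w\in\Xcal^{j+1}:\,s(w)=s}D(w)\le A^{j+1}\eta^j .
\end{equation}
Label each transition $x\to s$ \emph{irregular} with probability $D(s|x)/\Ps(s|x)$, independently given the trajectory. The \emph{age} of step $h$ is the number of consecutive irregular transitions ending with the one into $s_h$. It is less than $h$, and it exceeds $J$ with probability at most $\eta^{J+1}$.

When the age is $j\le J$, bound $b^{\Ps}_h$ by $\min\{1,\varrho^{\Ps}_{h,j}\}$ and condition on $\tau_t$ for $t=h-j-1$. This gives $B_n(\pi_n)\le H\eta^{J+1}+\E[Y_n\mid\tau^1,\dots,\tau^{n-1}]$, where
\[
Y_n=\sum_{j=0}^{\min\{J,H-1\}}\sum_{w\in\Xcal^{j+1}}D(w)\,y_n(w),
\]
\[
y_n(w)=\sum_{t=0}^{H-1}Q(s(w)|x^n_t)\,\pi_n(w|\tau^n_t)\min\Big\{1,\frac{\lambda(j+1)^3\Ps(s(w)|x^n_t)}{N_n(w)}\Big\}.
\]

We bound $\sum_nY_n$ along every sample path. Fix $w\in\Xcal^{j+1}$ and put $s=s(w)$. We may assume $\nu(s)>0$, since otherwise $y_n(w)=0$. Let $a=\lambda(j+1)^3\nu(s)$ and $p_n=N_{n+1}(w)-N_n(w)$. From $Q\le\Ps$ we get $y_n(w)\le p_n$. From $Q\le\nu$ and $\lambda\ge H$ we get both $y_n(w)\le a$ and $y_n(w)\le ap_n/N_n(w)$. Since $\min\{1,2z\}\le3\ln(1+z)$ for $z\ge0$, these three bounds imply
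\[
y_n(w)\le a\min\Big\{1,\frac{2p_n}{a+N_n(w)}\Big\}\le3a\ln\frac{a+N_{n+1}(w)}{a+N_n(w)} .
\]
Let $W(s)=\sum_{n\le K}\sum_{t=0}^{H-1}\Ps(s|x^n_t)$. Then $N_{K+1}(w)\le W(s)$ and $\sum_sW(s)=KH$. Telescoping and using $a\ge H\nu(s)$,
\[
\sum_{n\le K}y_n(w)\le3\lambda(j+1)^3\nu(s)\ln\Big(1+\frac{W(s)}{H\nu(s)}\Big).
\]
By \eqref{eq:branch} and Jensen's inequality over $s$,
\[
\sum_{n\le K}Y_n\le3\lambda A\Gamma\,|\nu|\ln(1+K/|\nu|)\le6\lambda dA\Gamma\ln(1+K).
\]

Finally, $0\le Y_n\le H\sum_{j\le J}\eta^j\le H\Gamma$. By Lemma~\ref{lem:mart}, with probability $1-\delta/3$ the conditional means of $Y_1,\dots,Y_K$ sum to at most $2\sum_{n\le K}Y_n+H\Gamma\beta$, for all $K$. Since $H\beta\le\lambda$ and $dA\ln(1+K)\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Apply Lemma~\ref{lem:main}(a) to $\pi^\star$, then the definition of $\pi_n$, then Lemma~\ref{lem:main}(b) to $\pi_n$:
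\[
V^\star\le\E^{\pi^\star}_{\Ph_n}[R+2U_n]+4\zeta\le\E^{\pi_n}_{\Ph_n}[R+2U_n]+4\zeta\le V^{\pi_n}+21B_n(\pi_n)+34\zeta .
\]
Sum over $n$ and use Lemma~\ref{lem:potential}. We have $34\zeta=\epsilon/4$, $21H\eta^{J+1}\le\epsilon/4$ and $\lambda=136H\beta/\epsilon$, which gives the stated inequality.

By minimality of $J$, every $j\le J$ satisfies $H\eta^j\ge\epsilon/84$. Hence $\Gamma\le(J+1)^4\kappa(\epsilon/84)$. If $A\eta\le1/2$, then $\Gamma\le\sum_{j\ge0}(j+1)^32^{-j}=52$. The mixture is $\epsilon$-optimal as soon as $K/\ln(1+K)\ge2c\,dAH\Gamma\beta/\epsilon^2$.
\end{proof}

\section{Proof of the online lower bound}\label{app:lower}

\paragraph{Construction} Let $m$ be the largest power of two with $2m+1\le d$, so that $m\ge d/4$. Let $\Acal=\{0,\dots,A-1\}$, and in this appendix put
\[
v=H\eta^j,\qquad q=\frac{\min\{1,1/v\}}{2(A-1)},\qquad \alpha=\frac{\bar\epsilon}{2\min\{1,v\}}\le\frac12,\qquad n=\Big\lfloor\frac M{mA^j}\Big\rfloor .
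\]
An episode starts at the root of a deterministic binary tree, in which action $0$ goes left and all other actions go right. After $\log_2m$ steps it reaches one of $m$ \emph{hubs}. Each hub is the root of an $A$-ary tree of depth $j$. At a non-leaf node of this tree, action $a$ leads to child $a$ with probability $\eta$, and to the hub otherwise. There are $mA^j$ leaves in total.

A state in these $A$-ary trees consists of a node and a context $\xi\in\Acal^n$, drawn afresh at every step. The coordinates of $\xi$ are independent, with $\PP(\xi_i=a)=q$ for each $a\ne0$. At a leaf, action $0$ returns to the hub. Any other action is a \emph{bet}, and leads to one of two absorbing states, $\mathsf{win}$ and $\mathsf{lose}$. The return is $1$ if $s_{H+1}=\mathsf{win}$, $0$ if $s_{H+1}=\mathsf{lose}$, and $1/2$ otherwise.

The models are indexed by $\theta=(l,i)$, where $l$ is a leaf and $i\in[n]$. In model $\theta$, a bet $a$ at leaf $l$ wins with probability $\frac12+\alpha g_i(\xi,a)$, where $g_i(\xi,a)=\one\{\xi_i=a\}-q$. All other bets are fair. Let $\PP_0$ refer to the auxiliary model in which every bet is fair.

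Redirecting every move down an $A$-ary tree to its hub changes each row by at most $\eta$ in total variation. The resulting rows are mixtures of at most $2m+1$ fixed distributions: the $m-1$ internal binary nodes, the $m$ hubs with a fresh context, $\mathsf{win}$ and $\mathsf{lose}$. So every model is $(d,\eta)$-low-rank.

Suppose that the learner uses $K\le K^\star(\bar\epsilon,M)/400$ episodes, and let $T=KH$. With $X=dA^{j+1}H/\epsilon$, we have $T\le X^3\ln M$. Taking $c_1$ large thus ensures that $n$ exceeds any given constant and that
\begin{equation}\label{eq:large}
n\ge\sqrt M,\qquad T\le n^{1/8},\qquad H/\epsilon^2\le n^{1/8}.
\end{equation}

\paragraph{Step 1: the optimal value is at least $\frac12+2\epsilon$} In model $(l,i)$, go to the hub of $l$ and repeatedly try to reach $l$. At $l$, play $\xi_i$. Each attempt ends with a bet or with a return to the hub. It ends with a bet with probability $r=\eta^j(A-1)q\le1/2$. Its expected length is at most $1/(1-\eta)$, and hence at most $2/(1-\eta)$ given that it fails.

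Let $k=\lceil(1-\eta)H/16\rceil$, so that $kr\ge(1-\eta)\min\{1,v\}/32$. Given that one of the first $k$ attempts succeeds, the preceding failures take at most $H/8$ steps in expectation. They take at most $H/4$ steps with probability at least $1/2$, and then the bet is placed within the horizon. So a bet is placed with probability at least
\[
\tfrac12(1-e^{-kr})\ge(1-\eta)\min\{1,v\}/128.
\]
It gains $\alpha(1-q)\ge\alpha/2$. The total gain is at least $(1-\eta)\bar\epsilon/512=2\epsilon$.

\paragraph{Step 2: a policy is good for few models} The law of a trajectory up to and including its betting action does not depend on the model. If $\pi$ is $\epsilon$-optimal for $(l,i)$, then Step 1 and $\alpha\le1$ give $\E^\pi[\one\{\text{bet at }l\}\,g_i(\xi,a)]\ge\epsilon$. Let $I$ be the set of such $i$ for a fixed $l$, and suppose that it is nonempty.

For a fresh context and a fixed $a\ne0$, the variables $g_i(\xi,a)$ are independent and centered, with $\E g_i^4\le\E g_i^2\le q$. Average over $I$, apply Cauchy--Schwarz, and bound the chosen step and action by the sum over all steps and actions. This yields $\epsilon^2\le H(A-1)q/|I|$. Hence each policy is $\epsilon$-optimal for at most a fraction $H/(\epsilon^2n)\le n^{-7/8}$ of the models.

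\paragraph{Step 3: few likelihood ratios become large} Let $Z_{\theta,t}$ be the likelihood ratio of $\PP_\theta$ to $\PP_0$ after $t\le T$ steps, stopped when it first reaches $n^{1/8}$. Until then, a bet at $l$ multiplies $Z_{(l,i)}$ by $1\pm2\alpha g_i$, with a fair sign under $\PP_0$. So $Z_\theta$ is a $\PP_0$-martingale with values in $[0,2n^{1/8}]$.

If step $t$ is at a leaf $l_t$ and $Z_{(l_t,i)}$ has not been stopped, put $z_{t,i}=Z_{(l_t,i),t-1}$. Otherwise put $z_{t,i}=0$. These weights are independent of the fresh context at step $t$. Let $\chi_t$ indicate a bet at step $t$, let $g_{t,i}$ be $g_i$ at that bet, and let $\sigma^2=2n^{-3/4}$. Bounding the chosen bet by the sum over all $A-1$ bets, and using $(A-1)q\le1/2$, we get
\begin{equation}\label{eq:var}
\E_0\Big[\chi_t\big(\avg_iz_{t,i}\,g_{t,i}\big)^2\Big]\le\sigma^2,\qquad
\E_0\Big[\chi_t\big(\avg_iz_{t,i}(g_{t,i}^2-q(1-q))\big)^2\Big]\le\sigma^2 .
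\end{equation}
The martingales $\bar Z_{l,t}=\avg_iZ_{(l,i),t}$ start at $1$, and at most one of them moves at each step. The first bound in \eqref{eq:var} therefore gives $\sum_l\E_0(\bar Z_{l,t}-1)^2\le T\sigma^2$. Combining this with the second bound,
\[
\E_0\big[\chi_t\avg_iz_{t,i}\,g_{t,i}^2\big]\le q\,\E_0[\chi_t\bar Z_{l_t,t-1}]+\sigma\le q\,\E_0\chi_t+(\sqrt T+1)\sigma .
\]
An episode contains at most one bet, and each step is at a leaf with probability at most $\eta^j$. Thus $\sum_t\E_0\chi_t\le K\min\{1,v\}$.

Multiplying $Z$ by $1\pm u$ with a fair sign increases $Z\ln Z$ by at most $Zu^2$ in expectation. Consequently,
\begin{align*}
\avg_\theta\E_0[Z_{\theta,T}\ln Z_{\theta,T}]
&\le\frac{4\alpha^2}{mA^j}\Big(qK\min\{1,v\}+T(\sqrt T+1)\sigma\Big)\\
&\le\frac{4\bar\epsilon^2K}{dAH(A\eta)^j}+1\le\frac{\ln M}{100}+1\le\frac{\ln n}{50}+1 .
\end{align*}
Here we used $4\alpha^2q\min\{1,v\}\le\bar\epsilon^2/(Av)$, $m\ge d/4$ and \eqref{eq:large}.

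Let $S_\theta$ be the event that $Z_\theta$ is stopped. Then $\PP_\theta(S_\theta)=\E_0[Z_{\theta,T}\one_{S_\theta}]$. Since $z\ln z\ge-1$, for large $n$,
\[
\avg_\theta\PP_\theta(S_\theta)\le\frac{(\ln n)/50+2}{(\ln n)/8}\le\frac14 .
\]

\paragraph{Step 4: conclusion} Outside $S_\theta$, the likelihood ratio of the whole interaction is below $n^{1/8}$. By Steps 2 and 3,
\[
\avg_\theta\PP_\theta(\hat\pi\text{ is $\epsilon$-optimal for }\theta)\le\tfrac14+n^{1/8}n^{-7/8}\le\tfrac12 .
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Proofs for the offline setting}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Apply Lemma~\ref{lem:main}(a) to $\hat\pi$, then the definition of $\hat\pi$, then Lemma~\ref{lem:main}(b) to $\pi$:
\begin{equation}\label{eq:pess}
V^{\hat\pi}\ge\E^{\hat\pi}_{\Ph}[R-2U]-4\zeta\ge\E^{\pi}_{\Ph}[R-2U]-4\zeta\ge V^\pi-21B(\pi)-34\zeta .
\end{equation}
It remains to bound $B(\pi)$ with the data held fixed. For $w\in\Xcal^{j+1}$ we have $N^{\Ps}(w)=\omega^{-(j+1)}N(s(w))$, where $N(s)=nd_0(s)+nHP_\rho(s)$ and $P_\rho(s)=\E_{x'\sim\rho}\Ps(s|x')$.

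Fix $x$ with $\Lambda(x)<\infty$, and let $u$ attain the minimum. Then $L(\cdot|x)=\E_{x'\sim\rho}[u(x')L(\cdot|x')]$. Summing over states shows that $\E_\rho u=1$, so $\Lambda(x)\ge1$. Put $G_x(s)=\E_{x'\sim\rho}[|u(x')|\Ps(s|x')]$. Replacing $L$ by $\Ps$ at $x$ and at each $x'$ gives the first bound below. The second follows from $G_x(s)^2\le P_\rho(s)\,\E_{x'\sim\rho}[u(x')^2\Ps(s|x')]$:
\[
\sum_s(\Ps(s|x)-G_x(s))_+\le\eta(1+\E_\rho|u|)\le2\eta\sqrt{\Lambda(x)},\qquad
\sum_{s:P_\rho(s)>0}\frac{G_x(s)^2}{P_\rho(s)}\le\Lambda(x).
\]
Call $x\to s$ \emph{regular} if $\Ps(s|x)\le2G_x(s)$, and call every transition from $\bot$ regular. By the first bound, the transition from $x$ is irregular with probability at most $4\eta\sqrt{\Lambda(x)}$. By the second,
\begin{equation}\label{eq:regular}
\sum_{h=1}^H\E^\pi_{\Ps}\Big[\one\{x_{h-1}\to s_h\text{ regular}\}\frac{\Ps(s_h|x_{h-1})}{N(s_h)}\Big]\le\frac1n+\frac{4C_\pi}n\le\frac{5C_\pi}n .
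\end{equation}

Define ages as in Lemma~\ref{lem:potential}, and let $m_j=\frac1H\sum_h\PP^\pi_{\Ps}(\text{age of }h\ge j)$. Then $m_0=1$, and Cauchy--Schwarz gives
\[
m_{j+1}\le\frac1H\sum_h\E^\pi_{\Ps}\big[\one\{\text{age of }h\ge j\}\,4\eta\sqrt{\Lambda(x_h)}\big]\le4\eta\sqrt{C_\pi m_j}.
\]
By induction, $m_k\le(16\eta^2C_\pi)^{1-2^{-k}}$. Bound $b^{\Ps}_h$ by $\varrho^{\Ps}_{h,j}$ when the age is $j<k$, and by $1$ otherwise. Applying \eqref{eq:regular} once for each $j<k$,
\[
B(\pi)\le5\lambda k^4\omega^kC_\pi/n+Hm_k .
\]
Substituting into \eqref{eq:pess} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offlower}]
The $2\ell+1$ states are $o_0,\dots,o_{\ell-1}$, the lock states $e_1,\dots,e_{\ell-1}$, and the absorbing states $\mathsf{win}$ and $\mathsf{lose}$. The initial state is $o_0$ or $\mathsf{win}$ with equal probability. The return is $\one\{s_{H+1}=\mathsf{win}\}$, and $\pi_b$ is uniform on $\{0,1\}$. Let $r=\eta^2C/(200\ell)\le1/2$. Model $\theta\in\{0,1\}$ has the following transitions.
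\begin{itemize}
\item From $o_i$, both actions lead to $o_{(i+1)\bmod\ell}$, except that $o_0$ leads to $e_1$ with probability $r$.
\item From $e_i$ with $i\le\ell-2$, action $1$ leads to $e_{i+1}$ and action $0$ leads to $o_{i+1}$.
\item From $e_{\ell-1}$, action $\theta$ wins and the other action loses.
\end{itemize}
Let $L$ agree with the true kernel, except that $L(\cdot|o_i,1)=(1-\eta)\delta_{o_{i+1}}+\eta\delta_{e_{i+1}}$ for $1\le i\le\ell-2$. Take $\phi(x)=L(\cdot|x)\in\mathbb R^{2\ell+1}$.

\emph{Values.} The optimal policy stays in the lock whenever it enters, and plays $\theta$ at the end. It acts at $e_{\ell-1}$ with probability
\[
g=\tfrac12\big(1-(1-r)^{\lfloor H/\ell\rfloor}\big)\ge\tfrac14\min\{1,rH/(2\ell)\},
\]
and no policy does so more often. Thus $V^\star=\frac12+g$ in both models, while the two values of any fixed policy sum to at most $1+g$. Every policy is therefore at least $g/2$ from optimal in one of the models.

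\emph{Data.} The logged episodes visit $e_{\ell-1}$ with probability at most $2nH\,2^{-(\ell-2)}\le1/16$. At a time congruent to $i+1$ modulo $\ell$, an episode is at $(o_i,a)$ with probability at least $\frac12(1-\frac12-\frac18)\frac12=\frac3{32}$. So the frequency of $(o_i,a)$ in the first $H$ steps of an episode lies in $[0,2/\ell]$ and has mean at least $3/(64\ell)$. The frequency of $(\mathsf{win},a)$ has mean at least $1/4$.

By Chernoff's bound and $n\ge c_1\ell$, with probability at least $3/4$ all these pairs have $\rho$-mass at least $1/(50\ell)$. Let $\mathcal E$ be the event that this holds and $e_{\ell-1}$ is never visited. Then $\PP(\mathcal E)\ge1/2$, and each dataset in $\mathcal E$ has the same probability in both models.

\emph{Coverage.} If $\phi(x)=\sum_ka_k\phi(x'_k)$ for distinct pairs $x'_k$, then $\Lambda(x)\le\sum_ka_k^2/\rho(x'_k)$. On $\mathcal E$ this gives $\Lambda\le50\ell$ at $(o_i,a)$, at $(\mathsf{win},a)$, and at $(e_{\ell-1},\theta)$, which has the same feature as $(\mathsf{win},a)$. For $1\le i\le\ell-2$,
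\[
\phi(e_i,1)=\big(\phi(o_i,1)-(1-\eta)\phi(o_i,0)\big)/\eta,\qquad\text{so}\qquad\Lambda(e_i,1)\le100\ell/\eta^2 .
\]
At each step $\pi^\star$ is in the lock with probability at most $r$, and it never visits $\mathsf{lose}$. Hence $C_{\pi^\star}\le50\ell+100\ell r/\eta^2\le C$ on $\mathcal E$.

For one of the two models, the event that $\mathcal E$ holds and the output is at least $g/2$ from optimal has probability at least $1/4$. Since $g/2\ge\frac18\min\{1,H\eta^2C/(400\ell^2)\}$, the theorem follows.
\end{proof}

\section{Auxiliary lemmas}

The following facts are standard, and we include their short proofs. The first is the barycentric spanner argument of \citet{spanner}.

\begin{lemma}[Envelope of a low-rank kernel]\label{lem:envelope}
If $L$ is a transition kernel of rank at most $d$, then $\sum_s\sup_xL(s|x)\le d$.
\end{lemma}
\begin{proof}
From any finite set of rows, choose a basis $x_1,\dots,x_r$ of their span with maximal volume, where $r\le d$. By Cramer's rule, every row in the set is a combination of the basis rows with coefficients in $[-1,1]$. The pointwise maximum of the set is therefore at most $\sum_iL(\cdot|x_i)$, which has mass $r$. Exhaust $\Xcal$ by finite sets and use monotone convergence.
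\end{proof}

\begin{lemma}[Conditional means]\label{lem:mart}
Let $Z_t\in[0,1]$ be adapted to $(\mathcal F_t)$, and let $z_t=\E[Z_t|\mathcal F_{t-1}]$. With probability at least $1-\delta'$, for all $T$, we have $\sum_{t\le T}z_t\le2\sum_{t\le T}Z_t+2\ln(1/\delta')$.
\end{lemma}
\begin{proof}
Since $e^{-Z}\le1-Z/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(z_t/2-Z_t)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\begin{lemma}[MLE guarantee; cf.\ \citealp{zhang,flambe}]\label{lem:mle}
With probability at least $1-\delta/3$, at every call to the MLE oracle, $\sum_{(x,s')}\sum_se(s|x)\le2\ln(3|\Mcal|/\delta)$. The outer sum runs over the observed transitions.
\end{lemma}
\begin{proof}
For $P\in\Mcal$, let $h_P(x)=\sum_s(\sqrt{P(s|x)}-\sqrt{\Ps(s|x)})^2$. We have $\sum_s\sqrt{P(s|x)\Ps(s|x)}=1-h_P(x)/2$. Hence the product of $\sqrt{P(s'|x)/\Ps(s'|x)}\,\exp(h_P(x)/2)$ over the observed transitions is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability $1-\delta/3$ it never exceeds $3|\Mcal|/\delta$ for any $P\in\Mcal$. For $P=\Ph$, the product of the likelihood ratios is at least one. Taking logarithms gives the claim.
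\end{proof}

\end{document}
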